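\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\aut}{\mathrm{Aut}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eval}[1]{\left\langle #1 \right\rangle}
\newcommand{\problem}[2]{\medskip\noindent{\bf Problem #1.}~{\it #2}\smallskip}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{\bf Spanning Forests on Random Planar Lattices:\\
the Leading Term of Every Order\\ from the First Three Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Give a weight $t$ to each tree of a spanning forest on a random planar
lattice of degree $k\geq3$. Caracciolo and Sportiello wrote each order in
$t$ as a finite sum of Cauchy integrals, argued that ``pansy'' diagrams
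dominate at large volume, and resummed their leading terms. We give a
short, elementary proof for every $k$, in the same regime: the order is
fixed before the volume goes to infinity.
\newline
The orders, divided by the first one, are the binomial moments of a random
variable bounded by the volume. Closed forms for the first three orders
show that this variable is concentrated, and this fixes the leading term of
all the others. No integral has to be estimated.
\newline
The proof also corrects the published amplitudes, from the third order on.
The resummed singularity lies at the predicted distance $\epsilon=\kappa t$
from the spanning-tree critical point, but its form is
$(\epsilon-\kappa t)^3\ln(\epsilon-\kappa t)$, with a cube in place of a
square.
\end{abstract}

\section{Introduction}

Spanning forests, with a weight $t$ per tree, arise from the Potts model as
the number of colours goes to zero, and can be described by a fermionic
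theory with a quartic interaction~\cite{CJSSS}. The lowest order in $t$
counts spanning trees. On random planar lattices this order has been known
since the work of Mullin~\cite{Mullin}.

In 2009 Caracciolo and Sportiello~\cite{CS} constructed the whole expansion
around this point. They expressed the order $t^n$ as a finite sum of
$n$-fold Cauchy integrals, indexed by planar diagrams. They then split each
contour into a singular and a regular part, compared the resulting terms by
power counting, and solved an extremal problem to find the dominant ones.
These come from the \emph{pansy} diagrams, which describe one giant tree and
$n-1$ small ones, and their leading terms can be summed over $n$. The power
counting is not rigorous, and we shall see that some of the amplitudes need
correcting.

Later, Bousquet-M\'elou and Courtiel~\cite{BMC} characterized the full
generating function by an implicit system, using the enumeration of maps
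with prescribed degrees by Bouttier and Guitter~\cite{BG}; see
also~\cite{BDG}. They obtained the behaviour at fixed $t\geq-1$ for degrees
3 and 4, and Courtiel~\cite{Courtiel} extended the analysis to even degrees.
The correspondence with the $O(-2)$ loop gas, also found in~\cite{CS}, was
developed in~\cite{BCS}. It is independent of the expansion, and we do not
return to it.

One could reach the order $t^n$ by expanding that system. One could also use
Tutte's census of slicings~\cite{Slicings} when the degree is even, or its
more involved extension by Bouttier, Guitter and Miermont~\cite{BGM} when it
is odd. Each of these routes rests on a theorem that counts maps with any
number of vertices of prescribed degrees.

We show that maps with at most three vertices are enough. By an observation
of Tutte~\cite{Tutte54}, the forest polynomial of a graph has non-negative
coefficients in the variable $1+t$. It is therefore, after normalization,
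the generating function of a random variable, the \emph{internal activity}.
Forests with two and three trees give the mean and the variance of this
variable. The variance is small and the variable is bounded by the volume,
so all the higher moments follow. Once the total is known, the dominance of
the pansies needs only a count of the pansies themselves. The tools are
Euler's formula, Lagrange inversion and Stirling's formula, and the argument
is the same for even and odd degrees.

Several ingredients are not ours. The contraction of the trees, the
diagrams, and the pansies with their Catalan enumeration come
from~\cite{CS}. The positivity in $1+t$ is noted for this model
in~\cite{CS} and exploited in~\cite{BMC,Courtiel}, where the mean activity
is computed in even-degree cases. The formulas that we derive for one, two
and three vertices are dual to cases of~\cite{Slicings}, and the uniqueness
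behind the third one is familiar from~\cite{Norbury,BGM}. What is new, as
far as we know, is the reduction of all orders to the first three.

\section{The model}
\label{sec.model}

A \emph{map} is a connected graph, with loops and multiple edges allowed,
embedded in the oriented sphere. Half-edges are called \emph{legs}. We fix
$k=h+2\geq3$, and call \emph{lattice} a map whose vertices all have
degree~$k$. If $f_n(G)$ is the number of spanning forests of $G$ with $n$
trees, we set
\be
Z_{n,V}=\sum_{G}\frac{f_n(G)}{|\aut(G)|},\qquad
Z_n(g)=\sum_{V\geq1}Z_{n,V}\,g^V,\qquad
Z(t,g)=\sum_{n\geq1}t^nZ_n(g),
\ee
where $G$ runs over the lattices with $V$ vertices.\footnote{This is the
leg-labelled convention of~\cite{CS}. The symmetry factor is written
differently there, but these are the weights computed by the matrix integral
and the explicit series of that paper.} Such lattices exist only when $hV$
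is even. These volumes, which we call \emph{admissible}, have density
$\rho=1$ for even $h$ and $\rho=\frac12$ for odd $h$.

A \emph{diagram} is a map with $n\geq3$ vertices whose faces all have degree
at least~3. By Euler's formula it has at most $3n-6$ edges, so there are
finitely many diagrams for each $n$. A forest with $n\geq3$ trees has a
diagram, obtained by contracting each tree to a vertex, deleting the loops
that have no vertex on one side, and collapsing the faces of degree~2. A
\emph{pansy} is a diagram in which all faces have degree 3 and all vertices
but one, the \emph{centre}, have degree~1.

We need the numbers
\be
A_m=\frac1{hm+1}\binom{(h+1)m}{m},\qquad
b_m=A_m\binom{hm+1}{\lfloor (hm+1)/2\rfloor},\qquad
g_c=\frac{h^h}{2^h(h+1)^{h+1}},
\ee
the series $B(g)=\sum_{m\geq1}b_mg^m$, and the constants
\be
K_h=B(g_c),\qquad \kappa=\frac{hK_h}{2},\qquad
c_h=\frac{8\sqrt{h+1}}{\pi h^4}.
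\ee
The measure and the propagator of the expansion are
\be
a(z)=\sum_{m\geq1}A_mg^mz^{hm+1},\qquad
Q(z,w)=\frac{q(z)q(w)}{1-q(z)q(w)},
\ee
where $q(z)=\frac z2\big(1-\sqrt{1-4/z^2}\,\big)$ for $|z|>2$.

\begin{theorem}
\label{thm}
Fix $h\geq1$ and $n\geq1$. Implied constants may depend on both.
\begin{itemize}
\item[(a)] Let $0<g<g_c$, and integrate on circles $|z_j|=r$ with
$2<r<2(g_c/g)^{1/h}$. For $n\geq3$,
\be
\label{eq.a}
Z_n(g)=\sum_D\frac1{|\aut(D)|}\oint\prod_{j=1}^n
\frac{a(z_j)\,dz_j}{2\pi i}\prod_{(ij)\in E(D)}Q(z_i,z_j),
\ee
a finite sum over the diagrams with $n$ vertices. For $n=1,2$, $Z_n(g)$ is
a single $n$-fold integral, given in section~\ref{sec.diag}.

\item[(b)] As $V\to\infty$ through admissible values,
\be
\label{eq.b}
Z_{n,V}=c_h\,g_c^{-V}V^{-4}\,\frac{(\kappa V)^{n-1}}{(n-1)!}
\Big(1+O\Big(\frac{\ln V}{V}\Big)\Big).
\ee

\item[(c)] For $n\geq3$, the fraction of $Z_{n,V}$ due to pansy diagrams
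tends to~1. More precisely, fix $R\geq1$. The fraction due to pansies whose
$n-1$ outer trees have at most $R$ vertices each tends to
$\big(K_h^{-1}\sum_{m\leq R}b_mg_c^m\big)^{n-1}$.

\item[(d)] As $\epsilon\searrow0$,
\be
\label{eq.d1}
Z_n(g_ce^{-\epsilon})=P_n(\epsilon)+S_n(\epsilon)
+O(\epsilon^{5-n}\ln^2\epsilon).
\ee
Here $P_n$ is a polynomial, which is zero for $n\geq5$, and the leading
singular terms $S_n$ sum, for $|t|<\epsilon/\kappa$, to
\be
\label{eq.d2}
\sum_{n\geq1}t^nS_n(\epsilon)=\frac{\rho\,c_h}{6}\;
t\,(\epsilon-\kappa t)^3\ln(\epsilon-\kappa t).
\ee
\end{itemize}
\end{theorem}

Part (c) says that, with probability tending to 1, one giant tree touches
all the others, no two of the others touch, and each of them is encircled by
a cycle made of a path in the giant tree and one more edge. Part (d) puts
the resummed singularity at $g=g_ce^{-\kappa t}$. This is the slope
$-hK_h/2$ of the critical line found in~\cite{CS}, with the same order of
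limits. The differences from the formulas printed there are explained in
the appendix.

Section~\ref{sec.prelim} collects elementary counts, and
section~\ref{sec.diag} proves (a). Section~\ref{sec.low} computes the first
three orders. Section~\ref{sec.high}, which contains the main idea, deduces
(b) from them. Parts (c) and (d) are proved in section~\ref{sec.pansy}.

\section{Preliminary combinatorial results}
\label{sec.prelim}

\problem{1}{Counting the sequences of $\ell\geq1$ free legs, each followed
by a link pattern, with $d$ legs in all.}

\noindent
A link pattern is a non-crossing pairing of points on a line. Those with $j$
arcs are counted by the Catalan number $C_j=\frac1{j+1}\binom{2j}{j}$. We
have $q(z)=\sum_{j\geq0}C_jz^{-2j-1}$, so $|q(z)|<1$ for $|z|>2$. As
$q=z^{-1}(1+q^2)$, Lagrange inversion gives the answer
\be
p_d(\ell):=[z^{-d}]\,q(z)^\ell=\frac\ell d\binom{d}{(d-\ell)/2}
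\ee
for $\ell\equiv d \pmod 2$, and $p_d(\ell)=0$ otherwise.

Two sums of these numbers telescope. For $\ell\equiv d$ put
$u_d(\ell)=\binom{d-1}{(d-\ell)/2}$. Then
$u_d(\ell)=\frac{d+\ell}{2\ell}\,p_d(\ell)$ and
$u_d(\ell+2)=\frac{d-\ell}{2\ell}\,p_d(\ell)$, so that, for $d\equiv e$,
\begin{align*}
u_d(\ell)-u_d(\ell+2)&=p_d(\ell),\\
u_d(\ell)u_e(\ell)-u_d(\ell+2)u_e(\ell+2)
&=\frac{d+e}{2\ell}\,p_d(\ell)p_e(\ell).
\end{align*}
Summing over $\ell$, and writing
$\beta_d=\binom{d-1}{\lfloor(d-1)/2\rfloor}$, we get
\be
\label{eq.tele}
\sum_{\ell\geq1}p_d(\ell)=\beta_d,\qquad
\sum_{\ell\geq1}\frac{p_d(\ell)p_e(\ell)}{\ell}
=\frac{2\beta_d\beta_e}{d+e}\quad(d\equiv e \bmod 2).
\ee
Note that $b_m=A_m\beta_{hm+2}$.

\problem{2}{Counting the plane trees with $m$ vertices of degree $k$ and
$hm+2$ leaves, one of which is marked.}

\noindent
Hanging from the marked leaf, these are the $(h+1)$-ary trees with $m$
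internal nodes. Their series solves $A=1+xA^{h+1}$, so their number is
$A_m$, again by Lagrange inversion. Stirling's formula gives
\be
\label{eq.stir}
2^{hm}A_mg_c^m\sim\sqrt{\frac{h+1}{2\pi h^3}}\;m^{-3/2},\qquad
b_mg_c^m=\frac{2\sqrt{h+1}}{\pi h^2}\,m^{-2}+O(m^{-3}).
\ee
In particular $K_h$ is finite.

\problem{3}{Estimating the coefficients of $B^2$ and $B^3$.}

\noindent
Consider sequences $(v_m)_{m\geq1}$ of the form
$v_m=\lambda m^{-2}+O(m^{-3}\ln(m+1))$. For $m\leq V/2$ we have
$v_{V-m}=\lambda V^{-2}+O((m+\ln V)V^{-3})$. Hence, if $v'$ is a second such
sequence,
\[
\sum_{m\leq V/2}v'_m\,v_{V-m}
=\lambda V^{-2}\sum_{m\geq1}v'_m+O(V^{-3}\ln V).
\]
The other half of the convolution is symmetric. So the convolution has the
same form, with constant $\lambda\sum v'_m+\lambda'\sum v_m$. Applying this
twice, starting from $v_m=v'_m=b_mg_c^m$, we obtain
\be
\label{eq.conv}
[g^V]\,B(g)^n=nK_h^{n-1}\,b_V\,(1+O(\eta))\quad(n=2,3),
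\qquad \eta:=\frac{\ln V}{V}.
\ee

\section{Perturbative expansion: diagrams}
\label{sec.diag}

This section follows the decomposition of~\cite{CS}. One remark takes care
of all the symmetry factors. An automorphism that fixes a leg is the
identity. So a sum with weights $1/|\aut|$ can be computed by marking legs
and dividing by the number of markings, and after the marking all edges and
corners are distinguishable.

A map is \emph{numbered} if its vertices carry the labels $1,\dots,n$, which
automorphisms must preserve. Let
\[
\M_n(z_1,\dots,z_n)=\sum_M\frac1{|\aut(M)|}\prod_{i=1}^nz_i^{-\deg(i)},
\]
the sum being over numbered maps with $n$ vertices and at least one edge.

A tree of the forest with $m$ vertices carries $km-2(m-1)=hm+2$ legs that
are not in the forest. Number the trees, mark one such leg on each, and
contract them. The result is a numbered map with a marked leg at each
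vertex, together with a tree of Problem~2 for each vertex, and this is a
bijection. Thus, with $d_i=hm_i+2$,
\be
\label{eq.contr}
Z_{n,V}=\frac1{n!}\sum_{\substack{m_1+\dots+m_n=V\\ m_i\geq1}}
A_{m_1}\cdots A_{m_n}\,[z_1^{-d_1}\cdots z_n^{-d_n}]\,\M_n.
\ee

It remains to find $\M_n$. A one-vertex map with a marked leg is a link
pattern, so
\be
\label{eq.M1}
\M_1=\sum_{j\geq1}\frac{C_j}{2j}\,z_1^{-2j}.
\ee

For $n\geq2$, call a loop \emph{contractible} if one of its sides contains
no vertex. That side can contain only other contractible loops. Deleting all
contractible loops leaves a map on the same vertices, the \emph{core}. The
cores are the maps with no face of degree 1, since an innermost contractible
loop bounds such a face. The original map is recovered by placing an
arbitrary link pattern in each corner of the core. Hence $\M_n$ is the sum
over numbered cores, with a factor $q_i=q(z_i)$ for each leg at vertex~$i$.

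For $n=2$ every loop is contractible. A core then consists of $\ell\geq1$
parallel edges and has $\ell$ automorphisms, so
\be
\label{eq.M2}
\M_2=\sum_{\ell\geq1}\frac{(q_1q_2)^\ell}{\ell}=-\ln(1-q_1q_2).
\ee

For $n\geq3$, a face of degree 2 lies between two distinct parallel edges. A
chain of such faces cannot close up: it would cover the sphere, and Euler's
formula would give $n=2$. So the edges fall into linearly ordered
\emph{bundles}, and collapsing each bundle to one edge gives a diagram.
Conversely, each edge of a diagram can be replaced by a bundle of any
positive size. Therefore
\be
\label{eq.Mn}
\M_n=\sum_{D\ \mathrm{numbered}}\frac1{|\aut(D)|}
\prod_{(ij)\in E(D)}\frac{q_iq_j}{1-q_iq_j}.
\ee

All the series $\M_n$ converge absolutely for $|z_i|>2$. By (\ref{eq.stir}),
$a(z)$ converges for $|z|<2(g_c/g)^{1/h}$. On the circles of the theorem we
can thus integrate term by term, and (\ref{eq.contr}) becomes
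\be
Z_n(g)=\frac1{n!}\oint\prod_{j=1}^n\frac{a(z_j)\,dz_j}{2\pi i}\;\M_n .
\ee
With (\ref{eq.M1}) and (\ref{eq.M2}), this is the integral announced for
$n=1,2$. With (\ref{eq.Mn}), it is (\ref{eq.a}), the factor $1/n!$ removing
the numbering. This proves part (a). \done

\section{Perturbative expansion: one, two and three components}
\label{sec.low}

\begin{proposition}
\label{prop.low}
For every admissible $V$,
\be
\label{eq.low}
Z_{1,V}=\frac{4\,b_V}{(hV+2)(hV+4)},\qquad
Z_{2,V}=\frac{[g^V]B(g)^2}{hV+4},\qquad
Z_{3,V}=\frac{[g^V]B(g)^3}{6}.
\ee
\end{proposition}

For the first formula, insert (\ref{eq.M1}) in (\ref{eq.contr}), and use
$C_j=2\beta_{2j}/(j+1)$ with $2j=hV+2$. For the second, insert
(\ref{eq.M2}), and use the second sum in (\ref{eq.tele}) with
$d_1+d_2=hV+4$.

For the third, we list the diagrams with three vertices. They have two or
three edges. With two edges we get a path. With three edges there is exactly
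one cycle, and there are two faces, both of degree~3. So we get either a
triangle, or a path with a loop at its middle vertex separating the two
ends. Once numbered, these diagrams have no automorphisms.

Now replace the edges by bundles, and let $\ell_1,\ell_2,\ell_3$ be the
degrees of the core. They are positive and have an even sum.
\begin{itemize}
\item The triangle gives the triples that satisfy the three strict triangle
inequalities. The bundle between 1 and 2 has size
$(\ell_1+\ell_2-\ell_3)/2$, and similarly for the other two.
\item The path with middle vertex 1 gives those with $\ell_1=\ell_2+\ell_3$.
\item The same path with a loop gives those with $\ell_1>\ell_2+\ell_3$. The
loop bundle has size $(\ell_1-\ell_2-\ell_3)/2$.
\end{itemize}
Middle vertices 2 and 3 are similar. So every triple occurs exactly once:
\be
\M_3=\sum_{\substack{\ell_1,\ell_2,\ell_3\geq1\\
\ell_1+\ell_2+\ell_3\ \mathrm{even}}}
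q_1^{\ell_1}q_2^{\ell_2}q_3^{\ell_3}.
\ee
In (\ref{eq.contr}) the parity condition is automatic, because
$\ell_i\equiv d_i$ and $d_1+d_2+d_3=hV+6$ is even. By the first sum in
(\ref{eq.tele}), the coefficient to be extracted is
$\beta_{d_1}\beta_{d_2}\beta_{d_3}$. This gives the third formula. \done

As a check, take $h=1$, so that $b_1,\dots,b_4=2,6,30,140$. For $V=4$, and
with one of the 12 legs marked, we find 140, 234 and 144 forests with one,
two and three trees, in agreement with~\cite[eq.~(3)]{BMC}.

Combining (\ref{eq.low}) with (\ref{eq.stir}) and (\ref{eq.conv}) gives
$Z_{1,V}=c_hg_c^{-V}V^{-4}(1+O(1/V))$, and
\be
\label{eq.ratios}
\frac{Z_{2,V}}{Z_{1,V}}=\kappa V\,(1+O(\eta)),\qquad
\frac{Z_{3,V}}{Z_{1,V}}=\frac{(\kappa V)^2}{2}\,(1+O(\eta)).
\ee

\section{Perturbative expansion: higher orders}
\label{sec.high}

\begin{proposition}
\label{prop.act}
For every admissible $V$ there is a random variable $X$, with values in
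$\{0,\dots,V-1\}$, such that
\be
\label{eq.mom}
\frac{Z_{j+1,V}}{Z_{1,V}}=\eval{\binom Xj}\qquad\text{for all }j\geq0.
\ee
\end{proposition}

The argument is Tutte's~\cite{Tutte54}. For a connected graph $G$ put
$F_G(t)=\sum_nf_n(G)t^{n-1}$, and sort the forests according to whether they
contain a given edge $e$. This gives
\[
F_G=\begin{cases}
F_{G-e}&\text{if $e$ is a loop,}\\
(1+t)F_{G/e}&\text{if deleting $e$ disconnects $G$,}\\
F_{G-e}+F_{G/e}&\text{otherwise.}
\end{cases}
\]
For a single vertex, $F_G=1$. By induction on the number of edges, $F_G$ is
a polynomial in $1+t$ with non-negative coefficients. The same then holds
for $\sum_nt^{n-1}Z_{n,V}/Z_{1,V}$. This polynomial has degree less than $V$
and equals 1 at $t=0$, so it is $\eval{(1+t)^X}$ for a random variable $X$
as stated. Comparing the coefficients of $t^j$ gives (\ref{eq.mom}). \done

Put $Y=X/V$, so that $0\leq Y\leq1$. For fixed $j$ we have
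$j!\binom Xj=V^j(Y^j+O(1/V))$, uniformly in $X$. Hence (\ref{eq.mom}) reads
\be
\label{eq.momY}
\frac{Z_{j+1,V}}{Z_{1,V}}=\frac{V^j}{j!}\Big(\eval{Y^j}+O(1/V)\Big).
\ee
For $j=1,2$, comparison with (\ref{eq.ratios}) gives
$\eval Y=\kappa+O(\eta)$ and $\eval{Y^2}=\kappa^2+O(\eta)$. In particular
$\kappa\leq1$, and
\[
\eval{(Y-\kappa)^2}=O(\eta).
\]
By Taylor's formula on $[0,1]$,
\[
\big|Y^j-\kappa^j-j\kappa^{j-1}(Y-\kappa)\big|\leq\binom j2(Y-\kappa)^2.
\]
Taking averages, we get $\eval{Y^j}=\kappa^j+O(\eta)$ for every $j$.
Inserting this in (\ref{eq.momY}) proves part (b). \done

\section{Pansy diagrams and their resummation}
\label{sec.pansy}

Since the total is known, we can compute the share of the pansies without
looking at any other diagram.

Let $n\geq3$. The loops at the centre of a pansy cut the sphere into faces.
A face bounded by $j\geq1$ sides of loops, and containing $j'$ outer
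vertices, has degree $j+2j'=3$. So $(j,j')$ is $(3,0)$ or $(1,1)$. The dual
of the system of loops is thus a plane tree with $n-1$ leaves and $n-3$
vertices of degree 3, and each such tree comes from exactly one pansy. It
follows that a pansy has $\nu=2n-5$ loops. By Problem~2 in degree 3, the
weights $1/|\aut(D)|$ of the pansies add up to $C_{n-3}/(n-1)$.

Fix the sizes $m_1,\dots,m_{n-1}$ of the outer trees, and the sizes
$\ell_i\equiv d_i=hm_i+2 \pmod 2$ of the bundles that join them to the
centre. Put $L=\sum\ell_i$, $m=V-\sum m_i$ and $d=hm+2$. Then $d+L$ is even,
because $hV$ is. By (\ref{eq.contr}) and (\ref{eq.Mn}), the contribution to
$Z_{n,V}$ is
\be
\label{eq.term}
\frac{C_{n-3}}{n-1}\;\prod_{i=1}^{n-1}A_{m_i}p_{d_i}(\ell_i)\;\cdot\;
A_m\,[z^{-d}]\;q^L\Big(\frac{q^2}{1-q^2}\Big)^{\nu}.
\ee
With $s=\sqrt{1-4/z^2}$, the last series is
$(z/2)^L(1-s)^{L+\nu}(2s)^{-\nu}$. Expand $(1-s)^{L+\nu}$, and apply the
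binomial theorem to each of the finitely many powers of $s$. As
$V\to\infty$ the power $s^{-\nu}$ dominates, and the coefficient is
asymptotic to $2^{d-\nu}(d/2)^{n-7/2}/\Gamma(n-\frac52)$. Since
$C_{n-3}=4^{n-3}\Gamma(n-\frac52)/(\sqrt\pi\,(n-2)!)$, the contribution
(\ref{eq.term}) is asymptotic to
\[
\frac{A_m2^d\,(hV/2)^{n-7/2}}{2\sqrt\pi\,(n-1)!}
\prod_{i=1}^{n-1}A_{m_i}p_{d_i}(\ell_i).
\]
On the other hand, (\ref{eq.M1}) and (\ref{eq.stir}) give
\[
Z_{1,V}\sim\frac{A_V2^{hV+2}\,(hV/2)^{-5/2}}{2\sqrt\pi},\qquad
A_m2^d\sim A_V2^{hV+2}\prod_{i=1}^{n-1}g_c^{m_i}.
\]
By part (b), $Z_{n,V}\sim Z_{1,V}(K_hhV/2)^{n-1}/(n-1)!$. So the ratio of
(\ref{eq.term}) to $Z_{n,V}$ tends to
\[
\prod_{i=1}^{n-1}\frac{A_{m_i}g_c^{m_i}\,p_{d_i}(\ell_i)}{K_h}.
\]
Sum this over the finitely many choices with all $m_i\leq R$, using
(\ref{eq.tele}). The result is
$\big(K_h^{-1}\sum_{m\leq R}b_mg_c^m\big)^{n-1}$. It tends to 1 as
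$R\to\infty$, which proves part (c). \done

A giant tree is also present for $n=2$. There the ordered sizes $(m,V-m)$
have weight $b_mb_{V-m}/(hV+4)$. By (\ref{eq.conv}), the smaller tree has
$m$ vertices with limiting probability $b_mg_c^m/K_h$.

We turn to the resummation. Define
\be
S_n(\epsilon)=\frac{\rho\,c_h}{6}\,\frac{\kappa^{n-1}}{(n-1)!}\,
(-\partial_\epsilon)^{n-1}\big(\epsilon^3\ln\epsilon\big).
\ee
Then (\ref{eq.d2}) is Taylor's formula, and only (\ref{eq.d1}) needs a
proof. Let $i=\max(n-5,0)$ and $j=\max(5-n,0)$, so that $n-1+j=i+4$. By part
(b), with sums over admissible volumes,
\begin{align*}
(-\partial_\epsilon)^jZ_n(g_ce^{-\epsilon})
&=c_h\frac{\kappa^{n-1}}{(n-1)!}\sum_V
\Big(V^i+O\big(V^{i-1}\ln(V+1)\big)\Big)e^{-\epsilon V}\\
&=\rho\,c_h\frac{\kappa^{n-1}}{(n-1)!}\;\frac{i!}{\epsilon^{i+1}}
+O(\epsilon^{-i}\ln^2\epsilon).
\end{align*}
The main term is exactly $(-\partial_\epsilon)^jS_n$, because
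$\partial_\epsilon^4(\epsilon^3\ln\epsilon)=6/\epsilon$. For $n\geq5$ this
is (\ref{eq.d1}). For $n\leq4$ the error $O(\ln^2\epsilon)$ is integrable at
0, and $j$ integrations turn it into a polynomial plus
$O(\epsilon^j\ln^2\epsilon)$. This proves part (d), and completes the proof
of Theorem~\ref{thm}. \done

Thus the leading non-analytic term of $Z_n$ is a multiple of
$\epsilon^{4-n}\ln\epsilon$ for $n\leq4$, and of $\epsilon^{4-n}$ for
$n\geq5$. For $n=1$ the factor $\ln V$ is absent from (\ref{eq.b}), and the
same argument improves the error to $O(\epsilon^4\ln\epsilon)$.

\section{Conclusions and perspectives}

At fixed order and large volume, the expansion around spanning trees
expresses a law of large numbers: the internal activity of a lattice with
$V$ vertices, carrying a spanning tree, is close to $\kappa V$. This is why
the resummation merely shifts the spanning-tree singularity from $\epsilon$
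to $\epsilon-\kappa t$.

The same argument controls all orders at once when $t=x/V$ with $x>0$ fixed.
By (\ref{eq.mom}), $Z_{j+1,V}/Z_{1,V}\leq V^j/j!$, so dominated convergence
gives
\[
\sum_{j\geq0}\Big(\frac xV\Big)^j\frac{Z_{j+1,V}}{Z_{1,V}}
\longrightarrow e^{\kappa x}.
\]
In this window the number of trees, minus one, is asymptotically Poisson
with mean $\kappa x$.

Like~\cite{CS}, we have not determined the singularity of $Z(t,g)$ at fixed
$t\neq0$. It depends on exponential moments of $X$, which the variance does
not control. For that regime we refer to~\cite{BMC,Courtiel,BCS}.

\appendix
\section{Comparison with the published amplitudes}

In~\cite{CS} the constant $K_h$ is the value of
$\oint\frac{dz}{2\pi i}\,a(z)Q(z,2)$ at $g=g_c$. Since $q(2)=1$, we have
$Q(z,2)=\sum_{\ell\geq1}q(z)^\ell$, and (\ref{eq.tele}) shows that this
value is our $B(g_c)$. For cubic lattices it is evaluated there as
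$3-16\sqrt2/(3\pi)\approx0.599$.

For odd $h$, the case for which~\cite{CS} lists the amplitudes,
Theorem~\ref{thm} gives the following leading non-analytic terms of $Z_1$,
$Z_2$ and $Z_3$:
\[
\frac{2\sqrt{h+1}}{3\pi h^4}\,\epsilon^3\ln\epsilon,\qquad
-\frac{\sqrt{h+1}\,K_h}{\pi h^3}\,\epsilon^2\ln\epsilon,\qquad
\frac{\sqrt{h+1}\,K_h^2}{2\pi h^2}\,\epsilon\ln\epsilon .
\]
The first two agree with~\cite{CS}. For the third, the coefficient printed
there is $(h+2)K_h^2/(16\pi(h+1)^{3/2})$.

The exact formula (\ref{eq.low}) decides between them. For odd $h$ it reads
$Z_3(g)=\frac1{12}\big(B(g)^3+B(-g)^3\big)$. Put
$\lambda=2\sqrt{h+1}/(\pi h^2)$ and $g=g_ce^{-\epsilon}$. By
(\ref{eq.stir}), up to $O(\epsilon^2\ln\epsilon)$, the function $B(-g)$ is
affine in $\epsilon$, and $B(g)$ is $K_h+\lambda\epsilon\ln\epsilon$ plus a
multiple of $\epsilon$. Hence
\[
Z_3=(\text{affine in }\epsilon)
+\frac{\lambda K_h^2}{4}\,\epsilon\ln\epsilon
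+\frac{\lambda^2K_h}{4}\,\epsilon^2\ln^2\epsilon
+O(\epsilon^2\ln\epsilon).
\]
This confirms our amplitude. It also shows that the squared logarithm in the
error of (\ref{eq.d1}), absent from~\cite{CS}, cannot be removed in general.

For $n\geq5$ the true amplitude is proportional to
$\kappa^{n-1}(n-5)!/(n-1)!$. The one in~\cite{CS} has a further term in
$\kappa^{n-1}(n-4)!/(n-1)!$, which is what produces a square in place of the
cube in (\ref{eq.d2}). A likely cause is that the part of the measure that
is odd in the angular variable is dropped there, although its product with
the odd corrections to the propagators has the same order as the terms that
are kept. The exponents $4-n$, the dominance of the pansies and the position
of the resummed singularity are all as predicted.

\end{document}
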